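# Probabilistic Canonical Correlation Analysis on Graphs: Noncommutative Rank and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent variable model for canonical correlation analysis (CCA), two Gaussian vectors are made independent by a hidden vector whose smallest dimension is an ordinary rank. We ask what this dimension becomes for several vectors that form a Markov random field on a graph. On a bipartite graph it is a noncommutative rank, and we describe all minimal models. On a graph whose only cycle is odd, it is given by an inertia formula. In both cases it can be computed in polynomial time. For every other connected graph, computing it is NP-hard, even when the graph is fixed.

## 1 Introduction

Bach and Jordan (2005) interpreted CCA as maximum likelihood in a model where two Gaussian vectors, or *views*, are independent given a latent vector $z$. Their solution has two special features. The dimension of $z$ needed for an exact fit is the rank of a matrix. Moreover, their family of solutions ends in models where $z$ is not hidden at all, but consists of the canonical variates of one view.

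Two views form a graphical model with a single edge. In this paper, we ask what happens to these features on a chain, a grid, or any other graph. Both extend to all bipartite graphs, provided that rank is replaced by noncommutative rank. We then determine, assuming $\mathrm P\neq\mathrm{NP}$, exactly which graphs allow the latent dimension to be computed in polynomial time.

The model with several views is known as multiple battery factor analysis (Browne, 1980); see Stanton et al. (2024) for identifiability in a related model. With scalar views, minimizing the latent dimension is the Frisch problem. The survey of Ning et al. (2015) singles out one case with a closed-form solution, the corank one theorem of Reiersøl (1941). Tunçel et al. (2023) proved that the Frisch problem is solvable in polynomial time for bounded latent dimension, and NP-hard when the number of views grows. Our formulas hold for unbounded latent dimension, and our hardness result applies to each individual graph that they do not cover.

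Section 2 reviews the two-view model and noncommutative rank. We state the results in Section 3 and prove them in Section 4. Section 5 shows that, conversely, every noncommutative rank can be obtained from a latent dimension.

## 2 Review: two views, and noncommutative rank

Let $x=(x_1,\dots,x_k)$ be a centered Gaussian vector, with $x_i\in\mathbb R^{m_i}$ and $m=\sum_i m_i$. We assume that its covariance matrix $\Sigma$ is invertible, and write $K=\Sigma^{-1}$, with blocks $K_{ij}$. The latent variable model is

$$z\sim\mathcal N(0,I_d),\qquad x_i\mid z\sim\mathcal N(W_iz,\Psi_i),\qquad \Psi_i\succcurlyeq0,$$

where the views are independent given $z$. Equivalently, $\Sigma=WW^\top+\Psi$, with $W\in\mathbb R^{m\times d}$ and $\Psi\succcurlyeq 0$ block diagonal. The *latent dimension* $d(\Sigma)$ is the least $d$ for which this is possible. It is thus the least dimension at which the maximum likelihood fit to $\Sigma$ is exact.

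The results of Bach and Jordan (2005) give the following.

**Theorem 1** *If $k=2$, then $d(\Sigma)=\operatorname{rank}\Sigma_{12}=\operatorname{rank}K_{12}$. One may take for $z$ the canonical variates of either view that have nonzero canonical correlation.*

In their parameterization by matrices $M_1,M_2$, these two choices of $z$ correspond to $M_1=I$ and $M_2=I$.

Given real matrices $A_1,\dots,A_s$ of the same size, the *noncommutative rank* of the linear matrix $\sum_l\xi_lA_l$ is

$$\operatorname{ncrank}\sum_l\xi_lA_l=\max_{n\geqslant1}\ \max_{\Xi_l\in\mathbb R^{n\times n}}\ \frac1n\operatorname{rank}\sum_lA_l\otimes\Xi_l .$$

We use the following known result. The formula is due to Fortin and Reutenauer (2004). Garg et al. (2020) compute its value, and Ivanyos et al. (2018) also compute the subspaces.

**Theorem 2** *The noncommutative rank is the minimum of $\operatorname{codim}X+\operatorname{codim}Y$ over subspaces such that $X^\top A_lY=0$ for all $l$. For rational matrices, the minimum and a minimizing pair can be computed in deterministic polynomial time.*

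## 3 Probabilistic CCA on a graph

### 3.1 Definitions

Let $G$ be a simple graph on $\{1,\dots,k\}$. We say that $\Sigma$ is *Markov on $G$* if $K_{ij}=0$ whenever $i\ne j$ are not adjacent. Blocks on edges are arbitrary, and may be singular or zero.

A subspace $U=U_1\oplus\dots\oplus U_k$, with $U_i\subset\mathbb R^{m_i}$, is *separated* if $U_i^\top K_{ij}U_j=0$ for all $i\neq j$. We let $c(\Sigma)$ denote the least codimension of a separated subspace. For a set $\mathcal I$ of vertices, we write $U_{\mathcal I}=\bigoplus_{i\in\mathcal I}U_i$ and $m_{\mathcal I}=\sum_{i\in\mathcal I}m_i$.

To interpret $c(\Sigma)$, let $z=(A_1x_1,\dots,A_kx_k)$ with $\ker A_i=U_i$. Given $z$, the vector $x$ is Gaussian on a translate of $U$, with precision $K|_U$. The views are therefore independent given $z$ exactly when $U$ is separated. Hence $c(\Sigma)$ is the least number of linear statistics, each computed from a single view, that can serve as the latent vector. In particular, $d(\Sigma)\leqslant c(\Sigma)$.

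### 3.2 The latent dimension

On a bipartite graph, a hidden vector can do no better than such statistics.

**Theorem 3** *Let $\Sigma$ be Markov on a bipartite graph with sides $\mathcal I$ and $\mathcal J$. Then*

$$d(\Sigma)=c(\Sigma)=\operatorname{ncrank}\,\big(\xi_{ij}K_{ij}\big)_{i\in\mathcal I,\,j\in\mathcal J},$$

*where each block has its own indeterminate.*

For a single edge we recover Theorem 1. For scalar views, $c(\Sigma)$ is the vertex cover number of the graph of nonzero entries $K_{ij}$. By König's theorem, the Frisch problem for a bipartite precision matrix is thus solved by a maximum matching.

We can also list all minimal models, as Bach and Jordan do for two views. It is enough to give $\Psi$, which determines $W$ up to an orthogonal transformation.

**Theorem 4** *In the setting of Theorem 3, the models of dimension $d(\Sigma)$ are exactly those with*

$$\Psi_i=B_i\,(B_i^\top K_{ii}B_i+N_i)^{-1}B_i^\top ,$$

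*where the columns of $B_i$ are a basis of a subspace $U_i$, where $N_i$ is a positive semidefinite form on $U_i$ with kernel $Z_i$, and where:*

*(a) both $U_{\mathcal I}\oplus Z_{\mathcal J}$ and $Z_{\mathcal I}\oplus U_{\mathcal J}$ are separated subspaces of the largest dimension;*

*(b) the form induced by $K$ on $(U_{\mathcal I}/Z_{\mathcal I})\times(U_{\mathcal J}/Z_{\mathcal J})$ has an orthogonal matrix in bases that are orthonormal for the $N_i$.*

*In particular, $\Psi$ is unique if and only if the largest separated subspace is unique.*

Suppose next that $G$ is connected and has exactly one cycle, with vertices $1,\dots,g$ in order. Let $K(\theta)$ be the Hermitian matrix obtained from $K$ by setting the diagonal blocks to zero, multiplying $K_{g1}$ by $e^{\mathrm i\theta}$, and multiplying $K_{1g}$ by $e^{-\mathrm i\theta}$. We write $n_+$ and $n_-$ for the numbers of positive and negative eigenvalues.

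**Theorem 5** *If $\Sigma$ is Markov on such a graph and $g$ is odd, then*

$$d(\Sigma)=\max_{|\theta|\leqslant(g-2)\pi/2}n_-(K(\theta)).\tag{1}$$

*If $g\geqslant5$, then also $d(\Sigma)=c(\Sigma)$.*

The last statement fails for $g=3$: three noisy copies of one scalar have $d=1$ and $c=2$.

Our main theorem says that there are no other tractable graphs. The input is a rational matrix $\Sigma$, together with the dimensions of the views.

**Theorem 6** *If every connected component of $G$ is bipartite or has exactly one cycle, then $d(\Sigma)$ can be computed in deterministic polynomial time for $\Sigma$ Markov on $G$, even when $G$ is part of the input. For every other fixed graph $G$, the problem is NP-hard.*

The boundary is not governed by treewidth. Grids and complete bipartite graphs are tractable, whereas a pentagon and a square that share one vertex are not.

## 4 Proofs of Theorems 3–6

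We first move the problem to the precision matrix. For invertible $\Psi$ this is the dual Frisch problem of Ning et al. (2015). Singular $\Psi$ are essential here, and we include them by restricting $K$ to subspaces.

A pair $(U,N)$ is *admissible* if $U=\bigoplus_iU_i$ with $U_i\subset\mathbb R^{m_i}$, and $N$ is a symmetric positive semidefinite form on $U$ such that

$$N(u_i,v_j)=-u_i^\top K_{ij}v_j\qquad\text{for } u_i\in U_i,\ v_j\in U_j,\ i\neq j .$$

Thus $U$ is separated exactly when $(U,0)$ is admissible.

**Lemma 1** *The largest nullity of $N$ over admissible pairs is $m-d(\Sigma)$.*

**Proof** Every block diagonal $\Psi\succcurlyeq0$ can be written as $BD^{-1}B^\top$, where $B$ and $D\succ0$ are block diagonal and the columns of $B_i$ are a basis of $U_i=\operatorname{range}\Psi_i$. The two Schur complements of

$$\begin{pmatrix}\Sigma&B\\B^\top&D\end{pmatrix}$$

are $\Sigma-\Psi$ and $N=D-B^\top KB$. Hence one is positive semidefinite if and only if the other is, and they have the same nullity. Every admissible pair arises in this way, because $N+B^\top KB$ is then block diagonal and positive definite. ■

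An admissible form splits over the connected components of $G$, so $d(\Sigma)$ is additive over components. We call a pair *optimal* if it attains the maximum in Lemma 1.

### 4.1 Bipartite graphs

**Proof of Theorem 3** Apply Theorem 2 to $(\xi_{ij}K_{ij})$. The constraints involve only the projections of $X$ and $Y$ onto the views, so $X$ and $Y$ may be enlarged to the direct sums of these projections. The noncommutative rank is therefore $c(\Sigma)$. This observation is standard for partitioned matrices (Hamada and Hirai, 2021).

Now let $(U,N)$ be optimal, let $N_i=N|_{U_i}$, and let $Z_i=\ker N_i$. Since $N\succcurlyeq0$, we have $Z_i\subset\ker N$, so that $Z_i^\top K_{ij}U_j=0$ for $j\ne i$. It follows that $U_{\mathcal I}\oplus Z_{\mathcal J}$ is separated. The restriction of $N$ to $U_{\mathcal J}$ is block diagonal, so $\operatorname{rank}N\geqslant\dim(U_{\mathcal J}/Z_{\mathcal J})$. Therefore

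$$m-c(\Sigma)\geqslant\dim(U_{\mathcal I}\oplus Z_{\mathcal J})\geqslant\dim U-\operatorname{rank}N=m-d(\Sigma).\tag{2}$$

Since $d(\Sigma)\leqslant c(\Sigma)$, equality holds throughout. ■

**Proof of Theorem 4** By the proof of Lemma 1, minimal models correspond to optimal pairs through the stated formula for $\Psi_i$. For an optimal pair, equality in Eq. (2), and in its version with the sides exchanged, gives (a) and

$$\operatorname{rank}N=\dim(U_{\mathcal I}/Z_{\mathcal I})=\dim(U_{\mathcal J}/Z_{\mathcal J}).$$

In the bases of (b), the form $N$ on the quotient is $\begin{pmatrix}I&-O\\-O^\top&I\end{pmatrix}$ with $O$ square. Its rank forces $O^\top O=I$.

Conversely, under (a) and (b) this matrix is positive semidefinite. It defines an admissible form of nullity $\dim(U_{\mathcal I}\oplus Z_{\mathcal J})=m-d(\Sigma)$.

If the largest separated subspace is unique, then (a) forces $U_i=Z_i$ for all $i$, which determines $\Psi$. Two distinct largest separated subspaces give matrices $\Psi$ with distinct ranges. ■

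### 4.2 One odd cycle

The lower bound in Eq. (1) adapts the inertia bound for independent sets in graphs.

**Lemma 2** *If $|\theta|\leqslant(g-2)\pi/2$, then $n_-(K(\theta))\leqslant d(\Sigma)$.*

**Proof** Given distinct unit vectors $\zeta_1,\dots,\zeta_k\in\mathbb C^2$, put $h_{ij}=1-\zeta_i^*\zeta_j$, which vanishes only for $i=j$. Let $K^h$ have blocks $h_{ij}K_{ij}$, and let $(U,N)$ be optimal. On the complexification of $U$ we have $K^h=N'-N$, where $N'$ has blocks $(\zeta_i^*\zeta_j)N_{ij}$. By the Schur product theorem, $N'\succcurlyeq0$. Thus $K^h$ is nonnegative on the complexified kernel of $N$, and $n_-(K^h)\leqslant d(\Sigma)$.

Let $\omega=e^{2\pi\mathrm i/g}$ and $s\in[0,1]$, and take $\zeta_j=(\sqrt s\,\omega^j,\sqrt{1-s}\,\omega^{-j})$ on the cycle. Then $h_{12},h_{23},\dots,h_{g1}$ all equal

$$h=1-\cos(2\pi/g)+\mathrm i(1-2s)\sin(2\pi/g).$$

As $s$ varies, $\phi=\arg h$ takes every value with $|\phi|\leqslant\pi/2-\pi/g$.

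Rescale view $j$ of the cycle by $|h|^{-1/2}e^{-\mathrm ij\phi}$. This changes the weight of the edge $(g,1)$ to $e^{\mathrm ig\phi}$, and the other weights on the cycle to $1$. Rescaling the remaining views, outwards from the cycle, changes the weights of all other edges to $1$. Hence $K^h$ is congruent to $K(g\phi)$. ■

For the upper bound we need a real counterpart of the theorem of Li and Sze (2008) on totally isotropic subspaces of complex matrices. We use the standard formula for bordered Hermitian matrices,

$$n_\pm\begin{pmatrix}H&C^*\\C&0\end{pmatrix}=\operatorname{rank}C+n_\pm(H|_{\ker C}).\tag{3}$$

**Lemma 3** *Let $Q$ be a symmetric and $\Omega$ a skew-symmetric real $n\times n$ matrix, and let $H_t=Q+\mathrm it\Omega$. If $n_+(H_t)\leqslant n-r$ and $n_-(H_t)\leqslant n-r$ for all real $t$, then $Q$ and $\Omega$ both vanish on a real subspace of dimension at least $r$.*

**Proof** We use induction on $n$, the case $n=0$ being trivial. By conjugation and lower semicontinuity of $n_\pm$, the hypothesis only needs to be checked for all but finitely many $t>0$.

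Call a nonzero real subspace $Z$ *reducing* if both forms vanish on $Z$ and, after complexification, $H_tZ=QZ+\Omega Z$ for all but finitely many $t$. Suppose that such a $Z$ exists, and put $R=QZ+\Omega Z$. Both forms descend to $R^\perp/Z$. By Eq. (3), passing to this quotient lowers $n_\pm(H_t)$ by $\dim R$ for all but finitely many $t$. The hypothesis therefore holds there with $r-\dim Z$ in place of $r$. We apply induction and take the preimage. From now on, we assume that there is no reducing subspace.

*A normal form.* A nonzero vector $u\in\ker\Omega$ with $Q(u,u)=0$ would span a reducing subspace. So $Q$ is definite on $\ker\Omega$, with sign $s_0$ say. On the $Q$-orthogonal complement of $\ker\Omega$, the form $\Omega$ is invertible, and we set $T=\Omega^{-1}Q$. Any nonzero $T$-invariant subspace on which $\Omega$ vanishes is reducing. Hence $T$ has no real eigenvalue, and $\Omega$ is nondegenerate on every invariant plane.

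The $\Omega$-orthogonal complement of an invariant plane is also $Q$-orthogonal to it, and is invariant. The space thus splits into $\ker\Omega$ and planes that are orthogonal for both forms. On each plane $\det T>0$, so $Q$ is definite. In suitable bases, plane $j$ has

$$Q=s_j\tau_jI_2,\qquad\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad s_j=\pm1,\quad\tau_j>0,$$

and $Q=s_0I$ on $\ker\Omega$. For $t>0$ different from all $\tau_j$, the matrix $H_t$ is invertible, with signature

$$\sigma(t)=n_+(H_t)-n_-(H_t)=s_0\dim\ker\Omega+2\sum_{j:\,\tau_j>t}s_j .$$

The hypothesis reads $|\sigma(t)|\leqslant n-2r$.

We have $n-2r>0$. Otherwise $\sigma$ would vanish identically, so that $\ker\Omega=0$ and two planes would have the same $\tau_j$ and opposite signs. In their sum, the vectors $(u_1,u_2,u_1,-u_2)$ would form a reducing subspace.

*Choice of a hyperplane.* Call a component of $(0,\infty)\setminus\{\tau_j\}_j$ *critical* if $|\sigma|=n-2r$ on it. We look for a real vector $f\ne0$, with components $f_0$ in $\ker\Omega$ and $f_j$ in plane $j$, such that

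$$\varphi(t)=f^\top H_t^{-1}f=s_0\|f_0\|^2+\sum_j\frac{s_j\tau_j\|f_j\|^2}{\tau_j^2-t^2}$$

has the sign of $\sigma$ on every critical interval. If there is no critical interval, any $f$ will do.

Suppose that $\sigma$ has the same sign $s$ on all critical intervals. By the formula for $\sigma$, either $\ker\Omega\neq0$ and $s_0=s$, or some plane of sign $s$ has its $\tau_j$ above all of them. We take $f$ in that summand.

Otherwise, list the critical intervals by decreasing $t$. Whenever two consecutive ones have opposite signs, some plane has its $\tau_j$ between them and has the sign of the lower interval. Select one such plane for each change of sign, and let

$$\psi(t)=\pm\prod_{j\text{ selected}}(\tau_j^2-t^2)^{-1}=\sum_{j\text{ selected}}\frac{c_j}{\tau_j^2-t^2}.$$

We choose the overall sign so that $\psi$ agrees in sign with $\sigma$ on the first critical interval. It then agrees on all of them. The coefficient $c_j$ has the sign of $\psi$ just below $\tau_j$, which is $s_j$. We can therefore choose $f$ with $\varphi=\psi$.

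*Induction step.* The complexified hyperplane $f^\perp$ is the $H_t$-orthogonal complement of $H_t^{-1}f$, a vector on which $H_t$ takes the value $\varphi(t)$. On a critical interval, restriction to $f^\perp$ thus lowers the larger of $n_\pm$ from $n-r$ to $n-r-1$, while the smaller is $r\leqslant n-r-1$. On the other intervals, both are already at most $n-r-1$. The induction hypothesis applies to $f^\perp$ with the same $r$. ■

**Proof of Theorem 5** By Lemma 2, it remains to bound $d(\Sigma)$, and $c(\Sigma)$ when $g\geqslant5$, by the right side of Eq. (1). We allow views of dimension zero.

Suppose that $i$ is a leaf with neighbor $j$. Let $K'$ be obtained from $K$ by deleting view $i$ and restricting view $j$ to $\ker K_{ij}$. By Eq. (3),

$$n_-(K(\theta))=\operatorname{rank}K_{ij}+n_-(K'(\theta)).$$

An admissible pair for $K'$ extends by zero to one for $K$ with $U_i=\mathbb R^{m_i}$. Hence $d$ and $c$ exceed their values for $K'$ by at most $\operatorname{rank}K_{ij}$. By induction, we may assume that $G$ is the cycle.

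Let $F=\{2,4,\dots,g-1\}$. On the sum of the odd-numbered views, define

$$(Cu)_l=K_{l,l-1}u_{l-1}+K_{l,l+1}u_{l+1},\qquad l\in F .$$

On $E=\ker C$, consider the bilinear form $S(u,v)=u_g^\top K_{g1}v_1$, with symmetric part $Q$ and skew part $\Omega$. Let

$$r=\dim E-\max_{|\theta|\leqslant(g-2)\pi/2}n_-(\cos\theta\,Q+\mathrm i\sin\theta\,\Omega).$$

By Eq. (3), the right side of Eq. (1) equals $m-m_F-r$. We must find an admissible pair of nullity at least $m_F+r$.

*The case $g\geqslant5$.* Here $\theta$ covers the whole circle, so Lemma 3 gives a subspace $L\subset E$ of dimension $r$ on which $S=0$. For odd $j$, let $U_j$ be the projection of $L$ onto view $j$. For $l\in F$, put

$$R_l=K_{l,l-1}U_{l-1}=K_{l,l+1}U_{l+1},\qquad U_l=R_l^\perp .$$

Then $U$ is separated. The map $C$ sends $\bigoplus_{j\text{ odd}}U_j$ onto $\bigoplus_lR_l$, as we see by setting $u_1=0$ and solving for $u_3,u_5,\dots$ in turn. Its kernel contains $L$. Thus $\sum_{j\text{ odd}}\dim U_j-\sum_l\dim R_l\geqslant r$, that is, $\dim U\geqslant m_F+r$.

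*The case $g=3$.* We apply Lemma 3 to $Q\oplus(-I)$ and $\Omega\oplus0$ on $E\oplus E$, for which both $n_+$ and $n_-$ are at most $2\dim E-r$. The resulting subspace projects injectively to the first summand. This gives $L\subset E$ of dimension $r$ on which $S$ is symmetric and positive semidefinite.

Let $U_1$ and $U_3$ be the projections of $L$. Define a quadratic form $N_0$ on $U_1\oplus U_3$ by giving it the value $S(u-v,u-v)$ at $(u_1,v_3)$, for $u,v\in L$. It is well defined, because a vector of $L$ with a vanishing first or third component lies in the kernel of $S|_L$. It is positive semidefinite, its off-diagonal block is the restriction of $-K_{31}$, and its kernel contains $L$.

Put $U_2=(C\ker N_0)^\perp$. For $w\in U_2$, the functional $u\mapsto w^\top Cu$ on $U_1\oplus U_3$ vanishes on $\ker N_0$. It therefore equals $N_0(\Lambda w,u)$ for some linear map $\Lambda$. The quadratic form $(u,w)\mapsto N_0(u-\Lambda w,u-\Lambda w)$ is admissible, and its nullity is

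$$\dim\ker N_0+\dim U_2=m_2+\dim(\ker N_0\cap\ker C)\geqslant m_2+r .$$

■

The first half of Theorem 6 now follows. Bipartite components are handled by Theorems 2 and 3. In Eq. (1), the coefficients of the characteristic polynomial of $K(\theta)$ are rational polynomials in $\cos\theta$ of degree at most $m$. Their signs determine $n_-$ by Descartes' rule, since all eigenvalues are real. By lower semicontinuity, the maximum is attained on an open interval. It suffices to isolate the real roots of the nonzero coefficients, and to test one value of $\cos\theta$ in each interval into which they divide its range.

### 4.3 All other graphs

We reduce from the problem of computing the independence number $\alpha(\Gamma)$ of a graph $\Gamma$. Bei et al. (2021) encoded $\alpha(\Gamma)$ by isotropic subspaces, using one skew form for each edge, and related the bipartite case of their problem to noncommutative rank. Since $G$ is fixed, we have only a bounded number of matrices at our disposal. We pack all edges of $\Gamma$ into one form by polynomial interpolation.

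Let $\Gamma$ have $n$ vertices and edges numbered $e=1,\dots,s$, where $s\geqslant 1$ and edge $e$ joins $i_e<j_e$. Put $q=2s$, $X=(\mathbb R^n)^q$ and $Y=(\mathbb R^n)^{q-1}$. Define $M,M':X\to Y$ by

$$M(a_0,\dots,a_{q-1})=(a_0,\dots,a_{q-2}),\qquad M'(a_0,\dots,a_{q-1})=(a_1,\dots,a_{q-1}).$$

Let $p_e$ be the polynomial of degree less than $q$ that equals $1$ at $e$ and $0$ at the other points of $\{\pm1,\dots,\pm s\}$. With $E_{ij}$ denoting the matrix units, set

$$\Phi(t)=\sum_e\big(p_e(t)E_{i_ej_e}-p_e(-t)E_{j_ei_e}\big),\qquad\Phi(\mu-\lambda)=\sum_{l,l'=0}^{q-1}\lambda^l\mu^{l'}\,\Omega_{ll'} .$$

Since $\Phi(-t)^\top=-\Phi(t)$, the blocks $\Omega_{ll'}$ define a skew form $\Omega$ on $X$.

**Lemma 4** *The maximum of $\delta(X_0)=\dim X_0-\dim(MX_0+M'X_0)$, over subspaces $X_0\subset X$ on which $\Omega$ vanishes, is $\alpha(\Gamma)$.*

**Proof** If $\mathcal S$ is an independent set, then $\Omega$ vanishes on $X_0=(\mathbb R^{\mathcal S})^q$, and $\delta(X_0)=|\mathcal S|$.

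Conversely, let $\Omega$ vanish on $X_0$. Over the field $\mathbb R(\lambda)$, the kernel of $M'-\lambda M$ on $X_0\otimes\mathbb R(\lambda)$ has dimension at least $\delta(X_0)$. Its elements have the form $(a,\lambda a,\dots,\lambda^{q-1}a)$, where $a$ ranges over a subspace $\mathcal A\subset\mathbb R(\lambda)^n$. Let $\mathcal S$ be the set of coordinates that do not vanish identically on $\mathcal A$. Then $|\mathcal S|\geqslant\dim\mathcal A\geqslant\delta(X_0)$.

If $a,b\in\mathcal A$ are polynomial, the corresponding kernel elements take their values in $X_0$. Hence

$$a(\lambda)^\top\Phi(\mu-\lambda)\,b(\mu)=0\qquad\text{for all real }\lambda,\mu .$$

Since $\Phi(e)=E_{i_ej_e}$, taking $\mu=\lambda+e$ gives $a_{i_e}(\lambda)\,b_{j_e}(\lambda+e)=0$ identically. One of these two polynomials must be zero. So $\mathcal S$ does not contain both ends of any edge. ■

The next lemma extracts conditions on single edges from an arbitrary latent variable model.

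**Lemma 5** *Let $F$ be a set of vertices such that $G-F$ is a forest. There is a subspace $L\subset\mathbb R^m$, of dimension at least $m-d(\Sigma)-m_F$, such that:*

*(a) $u_l=0$ and $\sum_{j\neq l}K_{lj}u_j=0$ for all $u\in L$ and $l\in F$;*

*(b) for every edge $ij$ of $G-F$, the form $(u,v)\mapsto u_i^\top K_{ij}v_j$ is symmetric and positive semidefinite on $L$.*

**Proof** Let $(U,N)$ be optimal. Define $L\subset\ker N$ by requiring, for each $l\in F$, that $u_l=0$ and that $\sum_{j\neq l}K_{lj}u_j$ have no component in $U_l^\perp$. These are $\dim U_l+\dim U_l^\perp=m_l$ linear conditions. The component in $U_l$ also vanishes, because $u\in\ker N$ and $u_l=0$. This proves (a) and the bound on the dimension.

For (b), delete $ij$ from the forest, and let $u'$ be the part of $u$ supported on the component containing $i$. For $u,v\in L$ we have $N(u',v)=0$, and $v$ vanishes on $F$. Therefore

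$$N(u',v')=-N(u',v-v')=u_i^\top K_{ij}v_j .$$

The left side is symmetric and positive semidefinite. ■

**Lemma 6** *A connected nonbipartite graph with at least two cycles contains a subgraph of the following kind. It consists of a tree, properly colored black and white and without white leaves, together with either*

*(i) two further edges, each joining two black vertices; or*

*(ii) one such edge, and a further vertex $y$ joined to two black vertices.*

*Moreover, deleting the white vertices of the tree from this subgraph leaves a forest.*

**Proof** Take an odd cycle and a second cycle.

If they share at least two vertices, their union contains three internally disjoint paths with common ends, two of which form the odd cycle. One of the three has a parity different from the other two. Color it alternately, starting with black. In each of the other paths, set one edge aside and color alternately from both ends. The edge set aside is monochromatic, and moving it by one step reverses its color. We can thus make it black. This also holds for a path that is a single edge, since the first path is then even and both its ends are black. We obtain (i).

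Otherwise, join the two cycles by a shortest path, possibly a single vertex, and color it alternately. In each of the two cycles that is odd, set aside a black edge as before. If both are odd, we obtain (i). If the second is even, color it alternately and take for $y$ one of its white vertices off the path, which we leave out of the tree. This gives (ii). The three edges outside the tree do not form a triangle, since the cycles share at most one vertex.

In all cases the white vertices of the tree keep all their edges, so none of them is a leaf. ■

**Proof of hardness in Theorem 6** We may assume that $G$ is the subgraph given by Lemma 6, since the other edges can carry zero blocks and the other vertices independent scalar views. Let $F$ be the set of white vertices of the tree.

Each black vertex carries a copy of a space $V$, where $V=X\oplus Y$ in case (i) and $V=X$ in case (ii). A vertex $l\in F$ with neighbors $j_0,\dots,j_{r_l}$ carries $V^{r_l}$, with blocks defined by

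$$\sum_{j\neq l}K_{lj}u_j=(u_{j_1}-u_{j_0},\dots,u_{j_{r_l}}-u_{j_0}).$$

Counting the edges of the tree shows that there are $1+\sum_lr_l$ black vertices.

In case (i), the blocks on the two further edges are the matrices of the forms

$$\big((a,b),(a',b')\big)\mapsto\Omega(a,a'),\qquad\big((a,b),(a',b')\big)\mapsto b'^\top Ma+b^\top M'a' .$$

In case (ii), the further black edge has block $\Omega$, the vertex $y$ carries $Y$, and its two edges have blocks $M$ and $M'$. We take the diagonal blocks to be a multiple of the identity large enough to make $K$ strictly diagonally dominant. Then $\Sigma=K^{-1}$ is rational, positive definite and Markov on $G$, and it can be computed from $\Gamma$ in polynomial time. We claim that

$$m-d(\Sigma)=m_F+\dim Y+\alpha(\Gamma).\tag{4}$$

For the lower bound, let $X_0$ attain the maximum in Lemma 4, and put $Y_0=(MX_0+M'X_0)^\perp$. Let $V_0=X_0\oplus Y_0$ in case (i), and $V_0=X_0$ in case (ii). Assign $V_0$ to each black vertex, $(V_0^\perp)^{r_l}$ to each $l\in F$, and $Y_0$ to $y$ if it is present. The result is a separated subspace of dimension

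$$m_F+\dim X_0+\dim Y_0=m_F+\dim Y+\alpha(\Gamma).$$

For the upper bound, take $L$ from Lemma 5. By (a), the white components of a vector of $L$ vanish and its black components are all equal. In both cases we may thus regard $L$ as a subspace of $X\oplus Y$. Let $X_0$ be its projection onto $X$. By (b), the skew form $\Omega$ is symmetric on $X_0$, so it vanishes there.

The remaining forms in (b) take the value zero at any vector $(0,b)\in L$. Since they are symmetric and positive semidefinite on $L$, this vector lies in their kernels. This gives $b\perp MX_0+M'X_0$. By Lemma 4,

$$m-d(\Sigma)-m_F\leqslant\dim L\leqslant\dim Y+\delta(X_0)\leqslant\dim Y+\alpha(\Gamma).$$

This proves Eq. (4), so $d(\Sigma)$ determines $\alpha(\Gamma)$. ■

### 4.4 Approximation on triangle-free graphs

Noncommutative rank remains useful on many of the hard graphs. Let $\nu$ be the noncommutative rank of the $m\times m$ matrix with zero diagonal blocks and off-diagonal blocks $\xi_{ij}K_{ij}$, with one indeterminate for each ordered pair. The following theorem gives a factor two approximation in polynomial time.

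**Theorem 7** *If $\Sigma$ is Markov on a triangle-free graph, then $\nu/2\leqslant d(\Sigma)\leqslant c(\Sigma)\leqslant\nu$.*

**Proof** Take a minimizing pair $X,Y$ in Theorem 2, both direct sums over the views. Then $X\cap Y$ is separated, so $c(\Sigma)\leqslant\nu$.

For the lower bound we use the trace argument of Rosenfeld (1991). Let $(U,N)$ be optimal, let $Z=\bigoplus_i\ker N|_{U_i}$, and let $n=\dim(U/Z)$. In suitable bases, $N=I-A$ on $U/Z$, where the blocks of $A$ are supported on the edges. Since there are no triangles, $\operatorname{tr}A=\operatorname{tr}A^3=0$. Hence

$$0\leqslant\operatorname{tr}\,(I-A)(I+A)^2=n-\operatorname{tr}A^2 .$$

Thus $\operatorname{tr}N=n$ and $\operatorname{tr}N^2\leqslant2n$, and the Cauchy–Schwarz inequality gives $\operatorname{rank}N\geqslant n/2$. As $Z_i^\top K_{ij}U_j=0$ for all $i\neq j$, Theorem 2 yields

$$d(\Sigma)=\operatorname{codim}U+\operatorname{rank}N\geqslant\tfrac12(\operatorname{codim}U+\operatorname{codim}Z)\geqslant\nu/2 .$$

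■

## 5 Noncommutative rank as latent dimension

Let $A_1,\dots,A_s$ be arbitrary real $p\times p$ matrices. Join two vertices $a$ and $b$ by $s$ internally disjoint paths $a,j_l,i_l,b$, and give every view dimension $p$. Set

$$K_{aj_l}=A_l,\qquad K_{i_lj_l}=K_{i_lb}=I,$$

with diagonal blocks large enough to make $K$ positive definite. The graph is bipartite, with sides $\mathcal I=\{a,i_1,\dots,i_s\}$ and $\mathcal J=\{b,j_1,\dots,j_s\}$.

In Theorem 3, substitute generic $n\times n$ matrices $\Xi_l,\Theta_l,\Lambda_l$ for the three indeterminates along path $l$. Eliminating the invertible blocks $I\otimes\Theta_l$ contributes $spn$ to the rank, and leaves the Schur complement $-\sum_lA_l\otimes\Xi_l\Theta_l^{-1}\Lambda_l$. Therefore

$$d(\Sigma)=sp+\operatorname{ncrank}\sum_l\xi_lA_l .$$

Computing latent dimensions on bipartite graphs and computing noncommutative ranks are thus equivalent problems.

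Noncommutativity cannot be dropped from Theorem 3. The $3\times3$ skew-symmetric matrices are the standard example of a space whose members have rank at most $2$ but whose noncommutative rank is $3$ (Fortin and Reutenauer, 2004). A basis of this space gives eight views in $\mathbb R^3$. The matrix $(K_{ij})_{i\in\mathcal I,j\in\mathcal J}$ then has rank at most $11$, however its blocks are rescaled, and yet $12$ latent variables are needed to make the views independent.
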